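# Transpose Reduction Is Enough: Convex Model Fitting at the Cost of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Transpose reduction turns a tall least-squares problem into a small square one. We show that every separable convex loss can be minimized at the same cost, up to logarithmic factors. For an $m\times n$ data matrix, our randomized method reaches accuracy $\epsilon$ in $\tilde O((mn+n^\omega)\log(1/\epsilon))$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. It needs no smoothness, strong convexity or bound on a condition number. The previous bounds for tall dense data were $\tilde O(mn+n^{2.5})$ for linear programming and $\tilde O(mn+n^6\sqrt m)$ for general losses. The method inverts one small Gram matrix per bit of accuracy, and between inversions it visits each data point polylogarithmically often on average.

## 1 Introduction

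This paper concerns the model fitting problem
$$\text{minimize}\quad f(Dx)=\sum_{j=1}^m f_j(d_j^\top x),\tag{1}$$
where $D\in\mathbb R^{m\times n}$ has rows $d_j^\top$, $m\ge n$, and each $f_j$ is convex. Support vector machines, logistic regression, the lasso and linear programs all take this form.

Goldstein, Taylor, Barabin and Sayre [1] attack (1) by *transpose reduction*. For a quadratic loss, the matrix $D^\top D$ replaces the tall data by an $n\times n$ problem. For other losses, their unwrapped ADMM alternates least-squares solves with scalar proximal steps. Each iteration reads all of $D$ and the guaranteed rate is sublinear, so the bound for a general loss is far above the cost of least squares.

We ask whether this gap is real. With sketching, dense least squares costs $\tilde O(mn+n^\omega)$ operations [2], the price of reading the data and inverting one small matrix. We prove that **every problem of the form (1) can be solved to high accuracy within the same bound**. The precise statement is Theorem 1 in Section 7. Section 8 describes the data structures.

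## 2 Related Work

In this section we suppress logarithmic factors, including the dependence on accuracy.

Interior point methods solve linear programs [3] and general empirical risk problems [4] in roughly $m^\omega$ time, with extra terms that matter if $\omega$ is small. Those terms were reduced in [5]. The recent preprint [6] reaches matrix multiplication time for linear programs outright. It samples a residual inside a mirror descent analysis instead of computing it, and that idea is the starting point of our inner loop. These bounds are in terms of the larger dimension.

For tall linear programs, Lee and Sidford [7] obtained $(\operatorname{nnz}(D)+n^2)\sqrt n$. Van den Brand and coauthors obtained $mn+n^3$ [8] and then $mn+n^{2.5}$ [9]. For general losses, cutting planes give $mn^2$ [10]. Liu, Peng, Tang, Weng and Yang [11] obtained $mn+n^6\sqrt m$, also allowing blocks of constant size. Their bound is nearly linear for $m\ge n^{10}$, and ours is nearly linear for $m\ge n^{\omega-1}$.

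Several other ingredients have precedents. Splitting methods inside a barrier scheme appear in [12], and first-order steps between rescalings in [13]. Sampled updates of an exponential potential go back to [14, 15]. Our search direction is of projection–contraction type [16]. The row sampling argument follows [17, 18], and the sketch trees and dyadic lazy updates follow [8, 9].

## 3 Background

We assume that $D$ has full column rank and no zero row. Each $f_j$ is convex and continuous on $[-R,R]$ and equals $+\infty$ outside. For an unconstrained problem, $R$ can be any bound on $\|Dx^\star\|_\infty$ at a minimizer $x^\star$. We are given $V\ge\sum_j(\max f_j-\min f_j)$, with extrema over $[-R,R]$, and an accuracy $0<\epsilon\le V$. Put
$$P=\lceil\log_2(50V/\epsilon)\rceil,\qquad L=\log(2mP).$$
The symbol $\tilde O$ hides powers of $L$. *High probability* means failure probability at most $(2mP)^{-c}$, for any prescribed constant $c$. We take $\omega$ to be any exponent for which $n\times n$ matrices can be multiplied in $\tilde O(n^\omega)$ operations.

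Arithmetic is exact. We charge one operation for an elementary function, a uniform random number, or a call to
$$\operatorname{prox}_{f_j}(z,t)=\arg\min_y\ f_j(y)+(y-z)^2/(2t).$$
Products, quotients and functions of vectors act entrywise. Unmarked norms are Euclidean or spectral.

The conjugate $f_j^*$ satisfies the Fenchel–Young inequality $f_j(s)+f_j^*(s')\ge ss'$, with equality on the graph of $\partial f_j$. For each $z$, exactly one point of this graph has $s+s'=z$. Both of its coordinates are nondecreasing and continuous in $z$.

The leverage scores of $D$ are $s_j=d_j^\top(D^\top D)^{-1}d_j$. Its $\ell_1$ Lewis weights are the positive numbers satisfying
$$w_j^2=d_j^\top\Big(\sum_i d_id_i^\top/w_i\Big)^{-1}d_j .$$
Each family sums to $n$. With high probability, both can be approximated within a constant factor in $\tilde O(mn+n^\omega)$ operations [2, 18].

## 4 Transpose Reduction Made Cheap: A Stand-in for the Data

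Our budget does not allow us to form $D^\top D$, or to multiply every row of $D$ by a dense matrix. We reduce a smaller matrix instead.

**Lemma 1.** *With high probability, $\tilde O(mn+n^\omega)$ operations produce a matrix $B$ with $m'\le 2m$ rows, all copies of rows of $D$, such that only $\tilde O(n)$ of its rows are distinct and*
$$\|Dx\|\le2\|Bx\|,\qquad \|Bx\|_1\le4\|Dx\|_1\qquad\text{for all }x.$$

The proof is in Appendix A. We compute $B^\top B$ and the distinct columns of $B^+=(B^\top B)^{-1}B^\top$ in $\tilde O(n^\omega)$ operations. The matrix $M=DB^+$ is never formed. It satisfies
$$MB=D,\qquad \|M\|\le2.$$
For $e\in\mathbb R^{m'}$, the functional $Dx\mapsto\langle e,Bx\rangle$ is bounded by $4\|e\|_\infty\|Dx\|_1$. By the Hahn–Banach theorem, there is $\tilde e\in\mathbb R^m$ with
$$D^\top\tilde e=B^\top e,\qquad \|\tilde e\|_\infty\le4\|e\|_\infty.\tag{2}$$
Only the existence of $\tilde e$ will be used.

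## 5 Unwrapping by Sampling: A Method for General Losses

### 5.1 Centers and local coordinates

For $y,\lambda\in\mathbb R^m$ and widths $a,b\ge0$, define the widened duality gap
$$\Gamma(y,\lambda,a,b)=\tfrac12\sum_\pm\big[f(y\pm a)+f^*(\lambda\pm b)\big].$$
It is jointly convex, and nondecreasing in each width. Call a quadruple *feasible* if $y\in\operatorname{range}D$ and $D^\top\lambda=0$. In that case
$$\Gamma\ge f(y)+f^*(\lambda)\ge f(y)-\min_x f(Dx)\ge0.\tag{3}$$

A triple $(x,\lambda^\circ,b)$ with $b>0$ is a **$\mu$-center** if, with $a=\mu/b$, some vector $\lambda^\sharp$ satisfies
$$D^\top\lambda^\sharp=0,\qquad \Gamma(Dx,\lambda^\sharp,a,b)\le50m\mu,\qquad \|(\lambda^\circ-\lambda^\sharp)/b\|_1\le500m.$$
The algorithm does not know the witness $\lambda^\sharp$.

A center defines *local coordinates* $(y-Dx)/a$ and $(\lambda-\lambda^\sharp)/b$, with widths measured in units of $a$ and $b$. The data matrix becomes $\operatorname{diag}(a)^{-1}D$. The $j$th loss and its conjugate become
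$$s\mapsto\frac{f_j(d_j^\top x+a_js)-\lambda_j^\sharp(d_j^\top x+a_js)}{\mu},\qquad s\mapsto\frac{f_j^*(\lambda_j^\sharp+b_js)-b_js\,d_j^\top x}{\mu}.$$
This change preserves feasibility and the graph of $\partial f_j$. On feasible quadruples the linear terms sum to zero, so $\Gamma$ is divided by $\mu$.

Throughout one phase, $D$, $f$ and $\Gamma$ denote these local objects, and $B$ is built from the local $D$. Thus $\Gamma(0,0,\mathbf 1,\mathbf 1)\le50m$. Put
$$\gamma_j=\max_\pm f_j(\pm1)+\max_\pm f_j^*(\pm1).$$
By Fenchel–Young, $\gamma_j\ge1$, and the two values omitted from $\gamma_j$ sum to at least $-1$. The same inequality bounds $f_j(s)$ below by $|s|-\max_\pm f_j^*(\pm1)$, and similarly for $f_j^*$. Hence
$$\sum_j\gamma_j\le101m,\qquad f_j(s)+f_j^*(s')\ge|s|+|s'|-\gamma_j.\tag{4}$$

Let $\beta$ be the local image of $\lambda^\circ$, so that $\|\beta\|_1\le500m$. Although $\beta$ is unknown, the local vector $D^\top\beta$ is known: it equals $D^\top\lambda^\circ/\mu$ in the original coordinates. The algorithm stores every multiplier as an offset from $\beta$.

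The local graph point with coordinate sum $\beta_j+\zeta$ is also available. In the original coordinates it comes from the single call
$$\operatorname{prox}_{f_j}\big(d_j^\top x+a_j\zeta+(a_j/b_j)\lambda_j^\circ,\ a_j/b_j\big).$$

### 5.2 Chords

A *chord at $z$* is a quadruple $(\hat y,\hat\lambda,\hat a,\hat b)$ with $\hat a,\hat b>0$ such that $\hat y+\hat\lambda=z$, $1\le\hat a\hat b\le2$, and both $(\hat y+\hat a,\hat\lambda+\hat b)$ and $(\hat y-\hat a,\hat\lambda-\hat b)$ lie on the graph of $\partial f_j$. Chords take the place of a barrier function.

**Lemma 2.** *Given a bound $z_0\ge|z|$, a chord at $z$ can be found with $O(\log(2m+z_0))$ proximal calls.*

*Proof.* Take the graph points with coordinate sums $z\pm\rho$. Let $(\hat y,\hat\lambda)$ be their midpoint and $(\hat a,\hat b)$ half their difference. Both widths are nondecreasing in $\rho$, and $\hat a+\hat b=\rho$.

Suppose a graph point has $s+s'\ge2\gamma_j$. Then (4) gives $ss'\ge(s+s')/2$, so $s,s'\ge1/2$. Symmetrically, $s+s'\le-2\gamma_j$ forces $s,s'\le-1/2$. At $\rho_0=z_0+202m$ we therefore have $\hat a,\hat b\ge1/2$ and $\hat a\hat b\ge\rho_0/4>2$. The product vanishes at $\rho=0$ and is $\rho_0$-Lipschitz on $[0,\rho_0]$, so bisection succeeds. ∎

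If $q=(\hat y,\hat\lambda,\hat a,\hat b)$ consists of one chord for each row, equality in Fenchel–Young gives
$$\Gamma(q)=\langle\hat y,\hat\lambda\rangle+\langle\hat a,\hat b\rangle\le\langle\hat y,\hat\lambda\rangle+2m.\tag{5}$$

### 5.3 The inner iteration

We unwrap both the data and the model. The state is $v=(\xi,y,\lambda)\in\mathbb R^N$, where $N=m'+2m\le4m$ and $B^+\xi$ is a displacement of $x$. Let $q$ consist of chords at the entries of $y+\lambda$. Define the residual $r$ and the direction $g$ by
$$r=(\sigma,\delta,\pi)=(M^\top\lambda,\ M\xi-y,\ y-\hat y),$$
$$g=(g^\xi,g^y,g^\lambda)=Kr=(\sigma+M^\top\delta,\ \pi-\delta,\ M\sigma-\delta-\pi).$$
Summing the squared norms of the blocks of $K$ gives $\|K\|\le\sqrt{13}<4$.

**Lemma 3.** *For every state,*
$$\langle v,g\rangle=\langle\hat y,\hat\lambda\rangle+\|r\|^2,\qquad \hat y-g^\lambda=M(\xi-\sigma),\qquad D^\top(\hat\lambda-g^y)=B^\top g^\xi .$$

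*Proof.* We have $\hat y=y-\pi$ and $\hat\lambda=\lambda+\pi$. Both sides of the first identity expand to
$$\|\sigma\|^2+\|\delta\|^2+\langle y,\lambda\rangle+\langle y-\lambda,\pi\rangle.$$
The second follows by substitution. For the third, use $\hat\lambda-g^y=\lambda+\delta$, $g^\xi=M^\top(\lambda+\delta)$ and $MB=D$. ∎

The parameters are
$$h=\lceil C\log 2m\rceil,\quad \tau=200h,\quad Q=50\tau,\quad \eta=\frac1{200Qm},\quad T=\frac\tau\eta,\quad \kappa=\frac1{16\sqrt Q\log_2(2T)}.$$
The absolute constant $C$ is chosen so that
$$h/10\ge\log(4Qm)+\log(200m)+1.\tag{6}$$
In particular $T=\tilde O(m)$. A *window* is a time interval $[t-w,t]$ in which $w$ is a power of two dividing $t$. Subscripts $t$ and $s$ denote time. Write
$$G_t=\eta\sum_{s<t}g_s,\qquad \chi_t=\langle\hat y_t,\hat\lambda_t\rangle-\langle\beta,g_t^\lambda\rangle,\qquad X_t=\eta\sum_{s<t}\chi_s .$$

> **Algorithm 1: One attempt, in local coordinates**
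>
> 1. Set $\Theta_0=\theta_0=0\in\mathbb R^N$. For $t=0,\dots,T-1$, perform steps 2–5.
> 2. Let $v_t=(0,0,\beta)+\sinh\theta_t$, with chords $q_t$ and residual $r_t$.
> 3. Draw independent Poisson variables $k_i$ with means $p_i=(1+r_{t,i}^2)/m$. Put $\tilde r_{t,i}=k_ir_{t,i}/p_i$ and $\Theta_{t+1}=\Theta_t-\eta K\tilde r_t$.
> 4. *Refresh* coordinate $i$, setting $\theta_{t+1,i}=\Theta_{t+1,i}$, if some window $[s,t+1]$ has $\sqrt{\cosh\theta_{s,i}}\,|\Theta_{t+1,i}-\Theta_{s,i}|\ge\kappa$. Otherwise keep $\theta_{t+1,i}=\theta_{t,i}$.
> 5. Abort if $\sum_i\cosh\theta_{t+1,i}>Qm$.
> 6. After the loop, accept if $\|G_T\|_\infty\le h/10$ and $X_T\le21m\tau$.

Let $\bar q=(\bar y,\bar\lambda,\bar a,\bar b)$ be the average of $q_0,\dots,q_{T-1}$, and let $u=\eta B^+\sum_{t<T}(\xi_t-\sigma_t)$. The test in step 6 can be evaluated without knowing $\beta$, because Lemma 3 gives
$$X_T=\eta\sum_{t<T}\langle\hat y_t,\hat\lambda_t-\beta\rangle+\langle D^\top\beta,u\rangle .$$

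> **Algorithm 2: Model fitting with repeated transpose reduction**
>
> 1. Set $x=0$, $\lambda^\circ=0$, $\mu=V/m$ and $b=(\mu/R)\mathbf 1$. Perform steps 2–4 a total of $P$ times.
> 2. Pass to local coordinates. Build $B$ and $B^+$.
> 3. Run Algorithm 1 until an attempt is accepted, giving up after $O(L)$ attempts.
> 4. Update simultaneously
> $$x\leftarrow x+\frac{u}{\tau+h},\quad \lambda^\circ\leftarrow\lambda^\circ+b(\bar\lambda-\beta),\quad b\leftarrow b\,\frac{\tau\bar b+h/2}{\tau+h},\quad \mu\leftarrow\frac\mu2 .$$

## 6 Application: Classifiers and Linear Programs

### 6.1 Linear classifiers

A separable regularizer is handled as in [1], by appending the rows of the identity to $D$. Consider the support vector machine $\frac12\|x\|^2+C_0\sum_j(1-l_jd_j^\top x)_+$, with labels $l_j=\pm1$ and $\|d_j\|\le1$. Comparison with $x=0$ shows that $R=\sqrt{2C_0m}$ suffices. Then $V$ is polynomial in $m$ and $C_0$, and the proximal maps are explicit.

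When the proximal map is not explicit, as for the logistic loss, function values are enough. Let $k=\lceil4V/\epsilon\rceil$. Replace each $f_j$ by its linear interpolant on the grid of spacing $R/k^2$. The interpolant lies above $f_j$, and binary search evaluates its proximal map from $O(\log k)$ values of $f_j$.

Shrinking a minimizer by the factor $1-1/k$ raises the objective by at most $V/k$. On the shrunken interval, the Lipschitz constants of the $f_j$ sum to at most $kV/R$, so interpolation adds at most another $V/k$. It therefore suffices to solve the interpolated problem to accuracy $\epsilon/2$. This adds $\tilde O(mP^2)$ function evaluations and operations.

### 6.2 Linear programs

Consider a feasible program $\min\{c^\top x: Ax\le b,\ \|x\|_\infty\le1\}$, scaled so that $c$ and the $m\ge n$ rows of $A$ have $\ell_1$ norm at most one. Let $\epsilon\le1$. Stack $A$, $c^\top$ and $I$, take $R=1$, and give the three blocks the losses $(3/\epsilon)(y-b_j)_+$, $y$ and $0$. An $\epsilon$-minimizer satisfies
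$$c^\top x\le\mathrm{OPT}+\epsilon,\qquad \|(Ax-b)_+\|_1\le\epsilon(2+\epsilon)/3\le\epsilon .$$
Theorem 1 finds one in $\tilde O((mn+n^\omega)\log(2/\epsilon))$ operations.

### 6.3 Wide problems

The same bound holds for a feasible problem
$$\min\Big\{\phi(\lambda)=\sum_j\phi_j(\lambda_j):\ D^\top\lambda=c\Big\},$$
which includes bounded linear programs in standard form. Assume that $\|d_j\|_1\le1$, and that each $\phi_j$ has domain $[-1,1]$, is convex and 1-Lipschitz there, and has an available proximal map.

For $\epsilon\le1$, put $\alpha=\epsilon^2/(20m)$ and $f=(\phi+\frac\alpha2\|\cdot\|^2)^*$. Let $x^\star$ minimize $f(Dx)+\frac\alpha2\|x\|^2-c^\top x$, and let $\lambda^\star=\nabla f(Dx^\star)$. Then $\alpha x^\star=c-D^\top\lambda^\star$, so $R=2m/\alpha$ suffices. The same relation shows that $\lambda^\star$ minimizes
$$\phi(\lambda)+\tfrac\alpha2\|\lambda\|^2+\tfrac1{2\alpha}\|D^\top\lambda-c\|^2 .$$
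Comparison with an optimal feasible point gives $\phi(\lambda^\star)\le\mathrm{OPT}+\epsilon/2$ and $\|D^\top\lambda^\star-c\|^2\le5\alpha m=\epsilon^2/4$.

The problem in $x$ is $\alpha$-strongly convex, and $\nabla f$ is $1/\alpha$-Lipschitz. An accuracy polynomial in $\epsilon/m$ therefore makes $\lambda=\nabla f(Dx)$ satisfy $\|\lambda-\lambda^\star\|_1\le\epsilon/2$. Its objective error and constraint violation are then at most $\epsilon$.

## 7 Convergence Theory

**Theorem 1.** *Under the assumptions of Section 3, with high probability Algorithm 2 returns $x$ with*
$$f(Dx)\le\min_{x'}f(Dx')+\epsilon .$$
*It uses $\tilde O((mn+n^\omega)\log(2V/\epsilon))$ operations, of which $\tilde O(m\log(2V/\epsilon))$ are scalar proximal calls.*

The proof has a deterministic part, showing that an accepted attempt halves $\mu$, and a probabilistic part, showing that attempts are often accepted. Both assume the conclusions of Lemma 1.

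**Lemma 4.** *Let $1\le t\le T$ and $\|G_t\|_\infty\le h/10$. Then $X_t\ge-3m\tau$. If also $t=T$ and $X_T\le21m\tau$, then step 4 of Algorithm 2 produces a $\mu/2$-center.*

*Proof.* Sum the last two identities of Lemma 3 over time and apply (2). This gives vectors $e=-G_t^\lambda$ and $e'$, with $\|e\|_\infty,\|e'\|_\infty\le h/2$, for which
$$q'=(y',\lambda',a',b')=\frac{\eta\sum_{s<t}q_s+h\,(e/h,\ e'/h,\ 0,\ \tfrac12\mathbf 1)}{\eta t+h}$$
is feasible. The added quadruple evaluates each $f_j$ and $f_j^*$ only on $[-1,1]$, so its gap is at most $\sum_j\gamma_j\le101m$. Also $|\langle\beta,G_t^\lambda\rangle|\le50mh$. By (3), convexity and (5),
$$\begin{aligned}0\le(\eta t+h)\Gamma(q')&\le\eta\sum_{s<t}\Gamma(q_s)+101mh\\&\le X_t+2m\tau+151mh\le X_t+3m\tau .\end{aligned}\tag{7}$$
This proves the first claim.

Now let $t=T$ and $X_T\le21m\tau$. Then (7) gives $\Gamma(q')\le24m$ and $\Gamma(\bar q)\le24m$. By Cauchy–Schwarz, $\bar a_j\bar b_j\ge1$, so $a_j'b_j'\ge(\tau/(\tau+h))^2\ge1/2$. Lowering $a'$ to $1/(2b')$ does not increase the gap, which remains below $50m\cdot\frac12$.

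We have $y'=Du/(\tau+h)$, so $y'$ and $b'$ are the local images of the new point and width. Take $\lambda'$ as the new witness. The new known multiplier has local image $\bar\lambda$. By (4), $\|\bar\lambda\|_1\le\Gamma(\bar q)+101m\le125m$. Therefore
$$\Big\|\frac{\bar\lambda-\lambda'}{b'}\Big\|_1=\Big\|\frac{h\bar\lambda-e'}{\tau\bar b+h/2}\Big\|_1\le2\|\bar\lambda\|_1+m\le500m .$$
All the conditions on a $\mu/2$-center hold. ∎

For the probabilistic part, define the accumulated noise $Z_t=\eta\sum_{s<t}K(\tilde r_s-r_s)$, so that $\Theta_t=-G_t-Z_t$. Let $S$ be the first time at which
$$\sum_i\cosh\theta_{t,i}>Qm\qquad\text{or}\qquad\|Z_t\|_\infty>\log(200m),$$
with $S=T$ if neither happens.

**Lemma 5.** *With probability at least $0.7$, $S=T$ and the attempt is accepted. Moreover, $\mathbb E\sum_{t<S}\|r_t\|^2\le12mT$.*

*Proof.* We track the potential $\Phi_t=\sum_i\cosh\Theta_{t,i}$.

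*Stale coordinates.* The time since coordinate $i$ was last refreshed, or since time zero, is a union of at most $2\log_2(2T)$ windows. None of them triggered a refresh of $i$. At every time, therefore,
$$\sqrt{\cosh\theta_i}\,|\Theta_i-\theta_i|\le\frac1{8\sqrt Q}.$$
In particular, $\cosh$ varies by a factor of at most two between $\theta_i$ and $\Theta_i$. For $t<S$ it follows that
$$\Phi_t\le2Qm,\qquad \|\sinh\Theta_t-\sinh\theta_t\|\le\sqrt m/4.\tag{8}$$

*The mean step.* Fix $t<S$ and drop the time index. We have $\|v\|\le\|v\|_1\le2Qm$. By (4) and (5), $\langle\hat y,\hat\lambda\rangle\ge-103m$. Lemma 3 now gives $\|r\|^2\le4\|v\|\|r\|+103m$. Hence $\|r\|\le9Qm$ and $\eta\|g\|\le1/5$.

Lemma 3 also gives $\langle\sinh\theta,g\rangle=\chi+\|r\|^2$. By (8),
$$\langle\sinh\Theta,g\rangle\ge\chi+\|r\|^2-\sqrt m\,\|r\|\ge\chi+\tfrac34\|r\|^2-m .$$
Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
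$$\begin{aligned}\sum_i\cosh(\Theta_i-\eta g_i)&\le\Phi-\eta\langle\sinh\Theta,g\rangle+\eta^2\Phi\|g\|^2\\&\le\Phi-\eta\big(\chi+\tfrac12\|r\|^2-m\big).\end{aligned}\tag{9}$$

*The noise.* The entries of $\tilde r-r$ are independent centered Poisson variables, scaled by $r_k/p_k$. These scales are at most $m/2$ in absolute value, and the variances are $r_k^2/p_k\le m$. Each row of $K$ has norm at most $4$. Thus each entry of $\zeta=K(\tilde r-r)$ has conditional variance at most $16m$. With $z_k=\pm\eta K_{ik}r_k/p_k\in[-1,1]$,
$$\mathbb E_t\,e^{\pm\eta\zeta_i}=\exp\sum_kp_k(e^{z_k}-1-z_k)\le e^{16\eta^2m}.\tag{10}$$
The left side of (9) is at most $3Qm$, so the noise adds at most $32\eta^2m\cdot3Qm\le\eta m$ to it in expectation. Hence
$$\mathbb E_t\,\Phi_{t+1}\le\Phi_t-\eta\big(\chi_t+\tfrac12\|r_t\|^2-2m\big).\tag{11}$$

*Stopping.* At time $S-1$ we have $\|\Theta\|_\infty\le\log(4Qm)$ and $\|Z\|_\infty\le\log(200m)$. One more step changes $G$ by at most $1/5$. By (6), $\|G_S\|_\infty\le h/10$, so Lemma 4 gives $X_S+3m\tau\ge0$. Summing (11) up to $S$, with $\Phi_0\le4m$, yields
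$$\mathbb E\Big[\Phi_S+(X_S+3m\tau)+\frac\eta2\sum_{t<S}\|r_t\|^2\Big]\le6m\tau .$$
All three terms are nonnegative, which proves the bound on the residuals.

With probability at least $3/4$ the bracket is at most $24m\tau$. In that case $X_S\le21m\tau$ and $\sum_i\cosh\theta_{S,i}\le2\Phi_S<Qm$. By (10) and the maximal inequality for nonnegative supermartingales, the noise reaches its stopping threshold with probability at most $2Ne^{16\eta^2mT}/(200m)<0.05$. Outside these two bad events, $S=T$ and both tests pass. ∎

*Proof of Theorem 1.* Initially $a_j=R$ and $f_j^*(\pm b_j)\le\mu-\min f_j$. With the witness $\lambda^\sharp=0$, the gap is at most $V+m\mu=2m\mu$. So the initial triple is a $\mu$-center.

Lemma 7 below shows that an attempt limited to $\tilde O(mn)$ operations and $\tilde O(m)$ proximal calls is accepted with probability at least $1/2$. With high probability, then, Lemma 1 holds in every phase and every phase has an accepted attempt. By Lemma 4, the final triple is a center with $\mu=2^{-P}V/m$. By (3), its error is at most $50m\mu\le\epsilon$. Each phase costs $\tilde O(mn+n^\omega)$ operations. ∎

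## 8 Implementation Details

The dense vectors $r$ and $\Theta$ are never written out. Let $U=\eta\sum_s\tilde r_s$, with blocks $U^\sigma,U^\delta,U^\pi$, so that $\Theta=-KU$. Both $r$ and $KU$ have the form $Ac+e$, where $A$ is a fixed matrix assembled from the rows of $D$ and $(B^+)^\top$:

| Vector | $c\in\mathbb R^{2n}$ | $e\in\mathbb R^N$ |
|---|---|---|
| $r$ | $(D^\top\lambda,\ B^+\xi)$ | $(0,\ -y,\ \pi)$ |
| $KU$ | $(D^\top U^\delta,\ B^+U^\sigma)$ | $(U^\sigma,\ U^\pi-U^\delta,\ -U^\delta-U^\pi)$ |

Changing one coordinate of $v$ or $U$ updates $c$ at cost $O(n)$, alters at most two entries of $e$, and requires at most one new chord. Any entry of $r$ or $\Theta$ can be read at cost $O(n)$. We treat $e$ as one more column of $A$.

It remains to find the coordinates that are sampled or refreshed.

**Lemma 6.** *Let $A$ have $N$ rows and $O(n)$ columns. After $\tilde O(mn)$ preprocessing, a row can be replaced at cost $\tilde O(n)$. Given $c$, with $z=Ac$, one can either*

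1. *list all $i$ with $|z_i|\ge1$, or*
2. *draw independent Poisson variables with means $z_i^2$, listing the nonzero ones,*

*at expected cost $\tilde O(n(1+\|z\|^2))$. These guarantees hold for $T$ queries, except with probability $1/(10T)$, even if queries and replacements depend on earlier answers.*

*Proof.* Build a binary tree of depth $d=\lceil\log_2N\rceil$ over the rows. Give row $i$ an independent random sign vector $J_i\in\{\pm k^{-1/2}\}^k$, with $k=O(d^2\log(NT))$. At each node store $\sum_iJ_iA_i$, summed over the rows below it. A replacement affects one path.

Multiplying a stored matrix by $c$ and taking the squared norm estimates the sum of $z_i^2$ below that node. For $T$ queries independent of the signs, the Johnson–Lindenstrauss lemma [19] makes all estimates accurate to a factor $1\pm1/(4d)$, except with probability $1/(10T)$.

For the first task, explore the nodes with estimate at least $1/2$ and check the leaves exactly. There are $O(\|z\|^2)$ such nodes on each level.

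For the second task, let $E$ be the root estimate. Start a Poisson number of walks from the root, with mean $3E$. Each walk chooses children in proportion to their estimates. It reaches leaf $i$ with a probability $\varrho_i\ge z_i^2/(2\|z\|^2)$, which is computed along the way. Keep the walk with probability $z_i^2/(3E\varrho_i)\le1$. By Poisson thinning, the kept counts have exactly the required law.

Finally, consider an ideal process that receives exact answers. Its queries are independent of the signs. Whenever the estimates are accurate, the real answers have the same conditional law as the ideal ones. The two processes can thus be coupled until the first inaccurate estimate, and the failure bound transfers. ∎

**Lemma 7.** *An attempt that is cut off after $\tilde O(mn)$ operations or $\tilde O(m)$ proximal calls is accepted with probability at least $1/2$.*

*Proof.* We bound the expected work up to time $S$.

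*Sampling.* Step 3 combines a Poisson number of uniform indices, with mean $N/m$, and a query to Lemma 6 with $z=r/\sqrt m$. By Lemma 5, the expected total number of samples is at most $16T$, and the queries cost $\tilde O(nT)$.

*Refreshing.* For a window $I=[s,s+w]$, let $W_i=\cosh\theta_{s,i}$ and $\Delta=\Theta_{s+w}-\Theta_s$. Call $i$ *heavy* if $W_i>m/w$ and *light* otherwise. There are at most $Qw$ heavy coordinates. We keep them in a list and test them directly, which takes at most $QT$ tests for each window length.

For the light coordinates, we keep one copy of the structure in Lemma 6 per window length. Its light rows are scaled by $\sqrt{W_i}/\kappa$ and its heavy rows are zero. Its extra column holds the change in $e$ during the window. Between windows, that column is reset and the changed weights are updated. Each sample or refresh causes $O(1)$ row replacements per copy.

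Let $E_I=\sum_{i\text{ light}}W_i\Delta_i^2$. The query for $I$ costs $\tilde O(n(1+E_I/\kappa^2))$ and reports at most $E_I/\kappa^2$ coordinates. By Cauchy–Schwarz,
$$E_I\le2\,\frac mw\,w\eta^2\sum_{t=s}^{s+w-1}\|g_t\|^2+2\sum_iW_i(Z_{s+w,i}-Z_{s,i})^2 .$$
The weights are determined at time $s$ and sum to at most $Qm$ when $s<S$. The noise, stopped at $S$, is a martingale with variance at most $16m\eta^2$ per coordinate and step. Summing over the windows of length $w$ that end by time $S$, and using Lemma 5, gives
$$\mathbb E\sum_IE_I\le(384+32Q)m^2\eta^2T\le T .$$
There are $O(\log T)$ window lengths and $\kappa^{-2}=\tilde O(1)$. So the expected number of refreshes is $\tilde O(m)$, and their expected cost is $\tilde O(mn)$. Each requires $\tilde O(1)$ proximal calls, by Lemma 2 with $z_0=2Qm$.

*Averages.* Time sums of the coordinates of $v_t$ and $q_t$, and of the products $\hat y_{t,j}(\hat\lambda_{t,j}-\beta_j)$, are maintained with time stamps. From them, $G_T$, $X_T$ and the output cost $O(mn)$. Initialization costs $\tilde O(mn)$ operations and $\tilde O(m)$ proximal calls.

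Cut off each of the two resources at twenty times its expected bound. By Markov's inequality this loses probability at most $0.1$. The sketches fail with probability at most $0.1$. Lemma 5 leaves at least $1/2$. ∎

A failed sketch cannot produce a wrong center, because Lemma 4 applies to any sequence of states that passes the final test.

## 9 Discussion

### 9.1 Effect of tall data

Sampling the residual of unwrapped ADMM directly would require entries of the projection $D(D^\top D)^{-1}D^\top$. The natural preprocessing for this costs $mn^{\omega-1}$. The extra variable $\xi$ avoids that cost: every update uses one row of $D$ or one column of $B^+$, and the two matrices are never multiplied. The term $\|r\|^2$ in Lemma 3 pays for both the samples and the stale coordinates.

### 9.2 Computation and communication

Theorem 1 bounds total work. The inner loop is sequential, so the theorem gives no useful bound on rounds in the distributed setting of [1]. The constants are large, and we have not run experiments or analyzed bit complexity. The theorem covers scalar losses, not the blocks allowed in [11]. Our argument does not replace $mn$ by $\operatorname{nnz}(D)$.

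## 10 Conclusion

One sampled transpose reduction, followed by $\tilde O(m)$ operations on single rows, halves a bound on the duality gap of any separable convex model. For dense data, linear programs, support vector machines and logistic regression can therefore all be solved within the $\tilde O(mn+n^\omega)$ bound known for least squares.

## References

1. T. Goldstein, G. Taylor, K. Barabin, K. Sayre. Unwrapping ADMM: Efficient distributed computing via transpose reduction. arXiv:1504.02147, 2015.
2. K. Clarkson, D. Woodruff. Low rank approximation and regression in input sparsity time. STOC, 2013.
3. M. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.
4. Y. T. Lee, Z. Song, Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. COLT, 2019.
5. S. Jiang, Z. Song, O. Weinstein, H. Zhang. A faster algorithm for solving general LPs. STOC, 2021.
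6. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
7. Y. T. Lee, A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. FOCS, 2015.
8. J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC, 2020.
9. J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC, 2021.
10. Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS, 2015.
11. Y. P. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. Preprint, 2025.
12. T. Lin, S. Ma, Y. Ye, S. Zhang. An ADMM-based interior-point method for large-scale linear programming. arXiv:1805.12344, 2018.
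13. S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Math. Program.*, 2015.
14. M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.
15. K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 2012.
16. M. Solodov, P. Tseng. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.*, 1996.
17. M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*, 1990.
18. M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
19. D. Achlioptas. Database-friendly random projections. *J. Comput. Syst. Sci.*, 2003.
20. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
21. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## Appendix A: Building the Stand-in

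*Proof of Lemma 1.* Compute numbers $u_j\ge s_j+w_j+1/m$ with $\sum_ju_j=O(n)$. Let $\rho$ be a large constant multiple of $L$, and put $k_j=\max\{1,\lfloor1/(\rho u_j)\rfloor\}$. Independently for each $j$, include $\nu_j$ copies of row $j$, where $\nu_j=k_j$ with probability $1/k_j$ and $\nu_j=0$ otherwise. Then $\mathbb E\nu_j=1$.

Only the rows in $J=\{j:k_j>1\}$ are random, and they satisfy $k_ju_j\le1/\rho$. Since $1/k_j\le2\rho u_j$ for every $j$, scalar Chernoff bounds give $\tilde O(n)$ distinct rows and $m'\le2m$. After normalizing $D^\top D$ to the identity, each random term of $B^\top B$ has norm at most $k_js_j\le1/\rho$. The matrix Chernoff bound [20] gives $B^\top B\succeq\frac14D^\top D$. Together these statements fail with probability at most $(n+2)e^{-\Omega(\rho)}$.

For the $\ell_1$ bound, let $H=\sum_id_id_i^\top/w_i$ and $\Pi_{ji}=d_j^\top H^{-1}d_i/w_i$. The definition of the Lewis weights gives
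$$\Pi D=D,\qquad |\Pi_{ji}|\le w_j,\qquad \sum_j\Pi_{ji}^2/w_j=1 .$$
Put
$$Y=\sup_{\|Dx\|_1\le1}\ \sum_{j\in J}(\nu_j-1)|d_j^\top x|,$$
and let $\varepsilon_j$ be independent random signs. We use symmetrization and the one-sided contraction inequality [21, proof of Theorem 4.12]. The latter states that
$$\mathbb E\,\Psi\Big(\sup_z\sum_j\varepsilon_j|z_j|\Big)\le\mathbb E\,\Psi\Big(\sup_z\sum_j\varepsilon_jz_j\Big)$$
for every convex increasing $\Psi$ and every bounded set of vectors $z$. Together with $\Pi D=D$, they give
$$\mathbb E\,e^{\rho Y/2}\le\mathbb E\exp\Big(\rho\max_i\Big|\sum_{j\in J}\varepsilon_j\nu_j\Pi_{ji}\Big|\Big)\le2\sum_i\prod_{j\in J}\Big(1+\frac{\cosh(\rho k_j\Pi_{ji})-1}{k_j}\Big).$$
Here $|\rho k_j\Pi_{ji}|\le1$, so each product is at most $\exp(\rho^2\sum_{j\in J}k_j\Pi_{ji}^2)\le e^\rho$. Hence $\Pr[Y>3]\le2me^{-\rho/2}$. When $Y\le3$, we have $\|Bx\|_1\le4\|Dx\|_1$ for all $x$. ∎
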